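# The Mixing Time of Stereographic Markov Chain Monte Carlo: A Phase Transition at Condition Number Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stereographic Projection Sampler (SPS) is uniformly ergodic on $\mathbb R^d$, so its mixing time from the worst starting point is finite. We determine how this time depends on the dimension. For strongly log-concave targets with condition number $\kappa\le2$, the optimally tuned sampler needs $1+d(\kappa-1)$ steps in the worst case, up to logarithmic factors. For every $\kappa>2$ it needs exponentially many, and polynomial mixing is lost exactly when $\kappa-2$ exceeds the order $(\log d/d)^{1/3}$. Tuning cannot prevent this: there are smooth product targets on which the spectral gap is exponentially small for every centre, preconditioner and step size. For Student targets with $\nu\ge d$ degrees of freedom, $\nu$ proportional to $d$, the threshold is $2\nu/(\nu+d)$. Drawing the step size at random from a short list removes the transition. The resulting chain mixes from every starting point in nearly $\kappa d$ steps, for every $\kappa$.

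**MSC2020:** 60J05, 60J22, 65C05.

**Keywords:** stereographic projection, uniform ergodicity, mixing time, spectral gap, phase transition, heavy-tailed distributions.

## 1. Introduction

A Markov chain Monte Carlo (MCMC) algorithm with local moves needs a burn-in that depends on where it starts. For random-walk Metropolis (RWM) on $\mathbb R^d$, no finite burn-in serves all starting points (Mengersen and Tweedie, 1996). Yang, Łatuszyński and Roberts (2024) removed this defect by running RWM on a sphere and mapping the output to $\mathbb R^d$ by stereographic projection. Their sampler, SPS, is uniformly ergodic for positive continuous densities with tails no heavier than those of a Student distribution with $d$ degrees of freedom. On product targets, they showed that its limiting expected squared jumping distance is at least that of RWM. They also argued informally that it escapes the curse of dimensionality on isotropic targets.

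These results suggest that SPS mixes quickly from everywhere. However, uniform ergodicity is qualitative, and jumping distances describe only typical states. Yang et al. left the dimension dependence of the mixing time open. We show that it has a sharp threshold. Our contributions are as follows.

1. For strongly log-concave targets with $\kappa\le2$, we find the worst-case mixing time up to logarithms. It is $O(\log d)$ when $\kappa-1=O(1/d)$, and nearly linear in $d$ for fixed $\kappa\in(1,2]$. See Theorem 3.1.
2. For $\kappa>2$, a Gaussian target with a single long axis has an exponentially small spectral gap for every radius and step size. We identify the width of the critical window. See Theorem 3.1 and Corollary 3.1.
3. For Gaussian and Student targets, we give a sharp criterion in terms of the spectrum of the scale matrix. See Theorem 4.1.
4. No affine preconditioning moves the threshold. See Theorem 5.1.
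5. With $O(\log(2\kappa))$ step sizes, chosen at random, the chain mixes from every starting point in $O(\kappa d\log^2(2\kappa)\log(\kappa d))$ steps. See Theorem 6.1.

The closest earlier work is by Milinanni, Farghly and Yang (2026). For a class of log-concave and moderately heavy-tailed targets, they prove that SPS mixes in $O(d^2\log d)$ steps from a warm start. Under radial symmetry and a curvature condition they obtain $O(d\log d)$. Their argument discards a cap around the North Pole, which is where our transition takes place. Uniform ergodicity has also been proved for adaptive versions and for other compactifications (Bell et al., 2024; Grazzi, Liu et al., 2026; Brešar and Mijatović, 2026). The last of these papers gives polynomial bounds for a different sampler, which depend on the initial state or law. We know of no earlier polynomial bound for SPS that is uniform in the starting point.

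We use several ideas from elsewhere. Our upper bounds rest on the conductance theory of Andrieu et al. (2024), and on their use of sign symmetry to bound acceptance probabilities. Roberts and Tweedie (1996) identified states of small acceptance probability as an obstruction to convergence. Livingstone (2021) showed that such states arise when the proposal variance grows too quickly. Lee, Shen and Tian (2021) obtained lower bounds for gradient-based samplers from bad starting points and product targets with oscillating curvature. Mixtures of step sizes are known to help in other settings (Guan and Krone, 2007; Grazzi, Livingstone and Riou-Durand, 2026; Qin, 2025, 2026).

**Example 1.1.** Let the target be a centred Gaussian with unit variances and all correlations equal to $b/d$, where $b>0$ is fixed. Its condition number is $1+b+O(1/d)$.

- If $b\le1$, a suitably tuned SPS mixes from every point in $O(d\log d)$ steps, by Theorem 3.1.
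- If $b>1$, its spectral gap is at most $e^{-cd}$ for every radius and step size, by Theorem 4.1.

In both cases, tuned RWM has a spectral gap of order $1/d$.

Section 2 defines the sampler and explains the threshold. Sections 3–6 state the results, and Section 7 lists open questions. The supplement contains all proofs.

## 2. Stereographic MCMC and Its Mixing Time

### 2.1. The sampler

Let $\pi$ be a positive continuous density on $\mathbb R^d$. Fix a centre $\mu\in\mathbb R^d$, an invertible matrix $A$ and a step size $h>0$. We represent a state $x$ by either of

$$y=A^{-1}(x-\mu)\in\mathbb R^d,\qquad z=\frac{(2y,\ |y|^2-1)}{1+|y|^2}\in\mathbb S^d .$$

With respect to the uniform probability $\sigma$ on $\mathbb S^d$, the target has density

$$\psi=|\mathbb S^d|\,|\det A|\,\Big(\frac{1+|y|^2}{2}\Big)^d\pi(x),\qquad |\mathbb S^d|\asymp(2\pi e/d)^{d/2}. \tag{2.1}$$

The proposal kernel $Q$ moves $z$ to $z'=(z+h\xi)/|z+h\xi|$, where $\xi$ is standard Gaussian in the tangent space at $z$. The move is accepted with probability $1\wedge\psi(z')/\psi(z)$. We write $P$ for the resulting reversible kernel.

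SPS is the case $\mu=0$, $A=RI$, where $R>0$ is the radius. We call the general case GSPS. It includes the generalized sampler of Yang et al. and the family over which Bell et al. (2024) adapt.

Define

$$t_{\rm mix}=\min\Big\{n:\ \sup_x\|P^n(x,\cdot)-\pi\|_{\rm TV}\le\tfrac14\Big\},\qquad {\rm Gap}=\inf_f\frac{\langle f,(I-P)f\rangle_\pi}{{\rm Var}_\pi f}.$$

Accuracy $\epsilon$ is reached after $t_{\rm mix}\lceil\log_2(1/\epsilon)\rceil$ steps. Let $a(y)$ be the probability of accepting a proposal from $y$, and let $a_*=\inf_y a(y)$. Then

$${\rm Gap}\le a_*,\qquad t_{\rm mix}\ge\frac1{2\,{\rm Gap}}. \tag{2.2}$$

For the first inequality, test with indicators of small balls and use the continuity of $a$. For the second, $P^{t_{\rm mix}}$ halves the oscillation of bounded functions. By the spectral theorem, its norm on centred functions in $L^2(\pi)$ is therefore at most $1/2$.

Throughout, $d$ is sufficiently large and $c,C$ are positive constants that may change from line to line. These constants, and the lower bound on $d$, are universal unless stated otherwise.

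### 2.2. Analysis of the proposal distribution

Write $y=re$ with $|e|=1$, and set $\Gamma=1+r^2$. Let $\theta=\arctan(h|\xi|)$ be the angle of the step, and let $\tau=\tan(\theta/2)\in(0,1)$.

**Lemma 2.1.** *There is a vector $u$, uniform on $\mathbb S^{d-1}$ and independent of $\tau$, with the following property. Put*

$$\alpha=-e\cdot u,\qquad s=\tau r,\qquad D=|u-\tau y|^2=1+2s\alpha+s^2,$$

$$\beta=\frac{\tau\Gamma}{D},\qquad t=1-\tau\beta=\frac{1-\tau^2+2s\alpha}{D}.$$

*Then the proposal satisfies*

$$y'=ty+\beta u=y+\beta(u-\tau y),\qquad \Gamma':=1+|y'|^2=\frac{(1+\tau^2)\Gamma}{D}. \tag{2.3}$$

*Proof.* See Section S1.1. ∎

The lemma gives an informal explanation of the threshold. In high dimensions $u$ is nearly orthogonal to $e$. For large $r$ and small $\tau$ we therefore have $y'\approx r(e+su)/(1+s^2)$. Suppose the potential is quadratic, with curvature $1$ along $e$ and $\kappa$ across it. A proposal then multiplies the potential by about

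$$\frac{1+\kappa s^2}{(1+s^2)^2}=1+(\kappa-2)s^2+O(s^4).$$

The inward pull of the sphere pays for the sideways move exactly when $\kappa\le2$. Reducing $h$ does not help, because $s=\tau r$ takes every positive value as $r$ varies. It only moves the trap further out.

## 3. SPS: Log-concave Targets

Let $\mathcal F_d(\kappa)$ be the class of densities $\pi\propto e^{-U}$ with $U\in C^2(\mathbb R^d)$ and

$$U(0)=0,\qquad\nabla U(0)=0,\qquad I\preceq\nabla^2U\preceq\kappa I .$$

Thus the sphere is centred at the mode. Normalizing the lower curvature bound to $1$ only rescales $R$.

**Theorem 3.1.** *Let $1\le\kappa\le3$, and put $\delta=\kappa-1$ and $\gamma=(\kappa-2)_+$.*

*(a) For every $\pi\in\mathcal F_d(\kappa)$, SPS with $R=\sqrt d$ and $h=\{d(1+d\delta)\}^{-1/2}$ satisfies*

$$t_{\rm mix}\le C(1+d\delta)\,e^{Cd\gamma^3}\log d .$$

*(b) For the centred Gaussian with precision matrix ${\rm diag}(1,\kappa,\dots,\kappa)$, and for all $R,h>0$,*

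$${\rm Gap}\le C\min\Big\{\frac{\log^2d}{1+d\delta},\ e^{-cd\gamma^3}\Big\}.$$

*Proof.* See Sections S1.4 and S1.5. ∎

Let

$$T(d,\kappa)=\sup_{\pi\in\mathcal F_d(\kappa)}\ \inf_{R,h}\ t_{\rm mix},$$

so that the tuning may depend on the target. This quantity is nondecreasing in $\kappa$. Theorem 3.1 and (2.2) give the following phase diagram.

**Corollary 3.1.** *As $d\to\infty$:*

1. *$T(d,\kappa_d)$ is polylogarithmic in $d$ if and only if $d(\kappa_d-1)$ is at most polylogarithmic.*
2. *$T(d,\kappa)=d^{1+o(1)}$ for fixed $\kappa\in(1,2]$.*
3. *$T(d,\kappa_d)$ is polynomially bounded if and only if $(\kappa_d-2)_+=O((\log d/d)^{1/3})$.*
4. *$T(d,\kappa)\ge e^{c_\kappa d}$ for fixed $\kappa>2$, with $c_\kappa>0$.*

**Remark 3.1.** The first statement gives a rigorous form of the dimensional advantage that Yang et al. describe for isotropic targets, together with its range of validity. The last is consistent with the known warm-start bounds, which ignore sets of very small mass.

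## 4. SPS: Elliptical Targets

Fix $\kappa\ge1$ and $\rho\in[1,\infty]$. Let $B$ be a symmetric matrix whose smallest eigenvalue is $1$ and whose largest is at most $\kappa$. For $\rho<\infty$, consider the Student target

$$\pi(x)\propto(1+x^TBx/\nu)^{-(\nu+d)/2},\qquad\nu=\lceil\rho d\rceil .$$

For $\rho=\infty$, let $\pi=\mathcal N(0,B^{-1})$. SPS is uniformly ergodic in all these cases, by Theorem 2.1 of Yang et al. Set

$$\bar b=\frac{{\rm tr}\,B}{d},\qquad\kappa_*=\frac{2\rho}{1+\rho}\in[1,2].$$

**Theorem 4.1.** *Fix $\varepsilon>0$. With constants depending on $\kappa,\rho,\varepsilon$, the following hold.*

*(a) If $\bar b\le\kappa_*-\varepsilon$, then SPS with $R=\sqrt d$ and $h=1/d$ has $t_{\rm mix}\le Cd\log d$.*

*(b) If $\bar b\ge\kappa_*+\varepsilon$, then SPS has ${\rm Gap}\le e^{-cd}$ for all $R,h>0$.*

*(c) Suppose $\rho>1$. Take $R=\sqrt d$, and at each iteration draw $h$ uniformly from $\{1/d,\ 1/(2\sqrt d)\}$. Then $t_{\rm mix}\le Cd\log d$, whatever the value of $\bar b$.*

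*Proof.* See Section S1.7. ∎

For a Gaussian, the criterion compares the largest principal variance with twice the harmonic mean of the principal variances. Heavier tails leave less room. When $\nu=d$, $B=I$ and $R=\sqrt d$, SPS accepts every proposal. Yet stretching one axis of this target by any fixed factor greater than $1$ makes the gap exponentially small.

**Remark 4.1.** The proof locates the traps. Take $R=\sqrt d$ and $h\le c/\sqrt d$. For a suitable constant $s_0$, the acceptance probability at $x=(s_0/h)e$ is at most $e^{-cd}$ for every unit vector $e$ with $\bar b/(e^TBe)\ge\kappa_*+\varepsilon$.

If $e=X/|X|$ with $X\sim\pi$, then $e^TBe$ concentrates at $d/{\rm tr}\,B^{-1}$. Hence, when ${\rm tr}\,B\ {\rm tr}\,B^{-1}\ge(\kappa_*+2\varepsilon)d^2$, an overdispersed start obtained by rescaling a draw from the target to length $s_0/h$ is trapped with high probability.

## 5. GSPS: Product Targets

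An elliptical target can be made isotropic by a suitable choice of $A$. For general log-concave targets, preconditioning does not raise the threshold.

**Theorem 5.1.** *For every $\kappa>2$ there are a constant $c>0$ and a smooth even density $f\propto e^{-\varphi}$ on $\mathbb R$, with $1\le\varphi''\le\kappa$, such that for all large $d$, GSPS on $\pi=f^{\otimes d}$ satisfies*

$$\sup_{\mu,A,h}{\rm Gap}\le e^{-cd}.$$

*Proof.* See Section S1.8. ∎

**Remark 5.1.** After rescaling, $f$ meets the assumptions of Section 5 of Yang et al. So the optimal limiting expected squared jumping distance of SPS on this target exceeds that of RWM. On the other hand, tuned RWM has spectral gap at least $c/(\kappa d)$ (Andrieu et al., 2024, Theorem 1). The two criteria rank the algorithms in opposite orders, and the gaps differ by an exponential factor.

## 6. SPS with Random Step Sizes

A large step can leave the traps of a small one. This suggests the following algorithm, which still uses one density evaluation per iteration.

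**Algorithm 1: Multiscale Stereographic Projection Sampler (MSPS).**

- Set $R=\sqrt d$ and $J=8+\lceil\log_2\kappa\rceil$.
- At each iteration, draw $h$ uniformly from the $J+2$ values

$$h_\infty=\frac1{2\sqrt d},\qquad h_j=\frac{2^{-j}}{d\sqrt\kappa}\quad(0\le j\le J).$$

- Make one SPS step with step size $h$.

The kernel is an average of reversible kernels, so it is reversible.

**Theorem 6.1.** *For every $\kappa\ge1$ and every $\pi\in\mathcal F_d(\kappa)$, MSPS satisfies*

$$t_{\rm mix}\le C\kappa d\,\log^2(2\kappa)\log(\kappa d).$$

*Proof.* See Section S1.6. ∎

Up to the factor $\log^2(2\kappa)$, this is the bound that Andrieu et al. (2024) prove for RWM from specially chosen initial laws. Here it holds from every point of $\mathbb R^d$.

## 7. Discussion

With a single step size, the uniform ergodicity of SPS comes with a polynomial rate on $\mathcal F_d(\kappa)$, for fixed $\kappa$, precisely when $\kappa\le2$. A few additional step sizes give a polynomial rate for every $\kappa$. Several questions remain.

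- *Sharper bounds.* The two parts of Theorem 3.1 differ by logarithmic factors below the threshold, and in the constant of the exponent above it.
- *Other samplers.* Our traps use the conformal formula (2.3). We do not know whether the sub-Cauchy projection sampler has a similar threshold.
- *Adaptation.* Theorem 5.1 concerns fixed parameters. An adaptive rule that changes $h$ after many rejections might imitate MSPS.

---

# Supplement

## S1. Proofs of Main Results

We regard $\psi$, $a$ and $P$ as defined on $y$ or on $z$, as convenient. We write $\tilde\pi$ for the target law of $y$, and ${\rm dist}$ for geodesic distance on the sphere. Put

$$\eta=1\wedge dh^2,\qquad\Lambda(r)=\frac{(1+r^2)^2}{4r^2}\ge\max\{1,r^2/4\}.$$

The event $E=\{d/2\le|\xi|^2\le2d\}$ is independent of $u$ and has probability at least $1-2e^{-cd}$. Since $\tau=h|\xi|/(1+\sqrt{1+h^2|\xi|^2})$,

$$\sqrt\eta/4\le\tau\le\sqrt\eta\quad\text{on }E. \tag{S1}$$

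The density of $\alpha$ is of order $\sqrt d\,(1-\alpha^2)^{(d-3)/2}$. A $1$-Lipschitz function of $u$ deviates from its mean by more than $x$ with probability at most $2e^{-cdx^2}$.

For a vector $v$ with $v\cdot e\ge0$, define

$$F(v)=E\cap\{0\le\alpha\le3/\sqrt d,\ v\cdot u\le0\}.$$

The half-spaces $\{\alpha\ge0\}$ and $\{v\cdot u\le0\}$ intersect in probability at least $1/4$. Chebyshev's inequality and symmetry give $\mathbb P(\alpha>3/\sqrt d)\le1/18$. Hence $\mathbb P(F(v))\ge1/6$.

Whenever $\alpha\ge0$, we have $D\ge1+s^2$ and $0\le t\le1$.

### S1.1. Proof of Lemma 2.1

Stereographic projection is conformal, so a uniform unit tangent vector at $z$ can be written as

$$w=\big(u-2(y\cdot u)y/\Gamma,\ 2(y\cdot u)/\Gamma\big)$$

with $u$ uniform. Substitute $\cos\theta=(1-\tau^2)/(1+\tau^2)$ and $\sin\theta=2\tau/(1+\tau^2)$ into $z'=z\cos\theta+w\sin\theta$. This gives

$$1-z'_{d+1}=\frac{2D}{(1+\tau^2)\Gamma},\qquad z'_{1:d}=\frac{2\{(1-\tau^2-2\tau\,y\cdot u)y+\tau\Gamma u\}}{(1+\tau^2)\Gamma}.$$

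Now use $y'=z'_{1:d}/(1-z'_{d+1})$ and $\Gamma'=2/(1-z'_{d+1})$. ∎

### S1.2. Estimates for the proposal kernel

With respect to surface measure, $Q(z,\cdot)$ has density

$$q(\theta)=(2\pi h^2)^{-d/2}\,e^{-\tan^2\theta/(2h^2)}\,(1+\tan^2\theta)^{(d+1)/2},\qquad\theta<\pi/2. \tag{S2}$$

Let $\|Q^k\|$ be the least $M$ such that $Q^k(z,\cdot)\le M\sigma$ for all $z$.

**Lemma S1.**

*(i) For all $h>0$ and $k\ge8$, we have $\|Q^k\|\le2^9(1-e^{-ck\eta})^{-d}$.*

*(ii) If $\eta\le1/4$ and $1\le k\le1/\eta$, then $\|Q^k\|\le\{C_2/(k\eta)\}^{d/2}$ for a universal constant $C_2$.*

*Proof.* We use standard facts on spherical harmonics (Müller, 1966). The spaces of harmonics of degree $j$ have dimensions $N_j$ satisfying

$$\sum_jN_jw^j=(1+w)(1-w)^{-d}.$$

A rotation-invariant kernel with eigenvalues $\lambda_j$ has a density with respect to $\sigma$ bounded by $\sum_jN_j|\lambda_j|$, whenever this sum is finite.

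(i) By the Funk–Hecke formula and Laplace's integral, the eigenvalues of $Q$ are $\lambda_j=\mathbb E(\cos\theta+iu_1\sin\theta)^j$. Hence

$$|\lambda_j|\le\mathbb Ee^{-jL},\qquad L=\frac12\log\Big(1+\frac{h^2|\xi_{2:d}|^2}{1+h^2\xi_1^2}\Big).$$

For independent copies $L_i$ of $L$, it follows that

$$\|Q^k\|\le2\,\mathbb E\big(1-e^{-(L_1+\dots+L_k)}\big)^{-d}.$$

If $x\le1/2$ and $L\le x\eta$, then $|\xi_{2:d}|^2\le4x(d+\xi_1^2)$. Put $n=d-1$. We have $\mathbb P(\chi^2_n\le w)\le(ew/n)^{n/2}$, and

$$\mathbb E(d+\xi_1^2)^{n/2}\le(2d)^{n/2}\,\mathbb Ee^{\xi_1^2/4}=\sqrt2\,(2d)^{n/2}.$$

Therefore $\mathbb P(L\le x\eta)\le(x/c)^{n/2}$ for all $x>0$. In other words, $L$ stochastically dominates $c\eta W$, where $\mathbb P(W\le x)=x^{n/2}$ on $[0,1]$.

Let $\bar W\le1$ be the geometric mean of $k$ independent copies of $W$. The AM–GM inequality and the bound $1-e^{-x\bar W}\ge\bar W(1-e^{-x})$ give

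$$\|Q^k\|\le2(1-e^{-ck\eta})^{-d}\,\mathbb E\bar W^{-d}.$$

Finally, $\mathbb E\bar W^{-d}=\{1-2d/(kn)\}^{-k}\le(1-4/k)^{-k}\le2^8$.

(ii) Put $b=1-(d+1)h^2$, so that $1\ge b\ge1-2\eta\ge e^{-4\eta}$, and let $t_0=h^2/(2b)$. By (S2),

$$q(\theta)\le b^{-d/2}(4\pi t_0)^{-d/2}e^{-\theta^2/(4t_0)}.$$

On a complete manifold of nonnegative Ricci curvature, the heat kernel is at least the Euclidean heat kernel at the same distance (Cheeger and Yau, 1981). So $Q$ is at most $b^{-d/2}$ times the spherical heat kernel at time $t_0$. Consequently

$$\|Q^k\|\le e^{2d}\sum_jN_je^{-kt_0j(j+d-1)}.$$

With $w=\sqrt{k\eta/2}\le1$ we have $kt_0j^2\ge w^2j^2/d\ge2wj-d$. The sum is thus at most $2e^d(1-e^{-2w})^{-d}\le(C/w)^d$. ∎

The next inequality underlies all our lower bounds for large steps. Since $a\le Q\psi/\psi$, we have $Q\psi\ge a_*\psi$. Iterating, and using $\int\psi\,d\sigma=1$, we obtain

$$a_*^k\,\sup\psi\le\|Q^k\|\qquad(k\ge1). \tag{S3}$$

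**Lemma S2.** *Suppose that $\sup\psi\ge e^{\vartheta d}\Lambda^{d/2}$, where $\Lambda\ge1$ and $C/d\le\vartheta\le1$ for a large enough constant $C$. Then*

$$a_*\le\exp\Big\{-\frac{c\,\vartheta d\,(1\wedge\eta\Lambda)}{\log(2/\vartheta)}\Big\}.$$

*Proof.* For $k=\lceil C\eta^{-1}\log(2/\vartheta)\rceil$, Lemma S1(i) gives $\|Q^k\|\le e^{\vartheta d/2}$. Then (S3) gives $a_*\le e^{-\vartheta d/(2k)}$. This suffices if $\eta>1/4$ or $\Lambda\le2e^2C_2$.

Otherwise take $k=\lceil e^2C_2/(\eta\Lambda)\rceil$, so that $k\eta\le1$. Lemma S1(ii) gives $\|Q^k\|\le e^{-d}\Lambda^{d/2}$. Hence $a_*\le e^{-d/k}\le e^{-cd(1\wedge\eta\Lambda)}$. ∎

**Lemma S3.** *If $dh^2\le1$ and $\psi(z)\ge\psi(\tilde z)$, then*

$$\|P(z,\cdot)-P(\tilde z,\cdot)\|_{\rm TV}\le1-a(z)+C\,{\rm dist}(z,\tilde z)/h .$$

*Proof.* Each proposed point is at least as likely to be accepted from $\tilde z$ as from $z$. So the two transition laws share mass at least $a(z)-\|Q(z,\cdot)-Q(\tilde z,\cdot)\|_{\rm TV}$.

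The density (S2) is smooth on the sphere. Move $z$ at unit speed, in a direction that we take as the first tangent coordinate. The derivative of $\log q$ has absolute value

$$|\xi_1|\,\big|(d+1)h-(1+h^2|\xi|^2)/h\big|\le|\xi_1|(3+h^2|\xi|^2)/h .$$

Its expectation is at most $C/h$. Integrate along a geodesic from $z$ to $\tilde z$. ∎

### S1.3. From acceptance probabilities to mixing times

Say that $\tilde\pi$ has *isoperimetric constant* $K$ for a given metric if every Borel set $S$ has Minkowski content at least $K\,\Phi'(\Phi^{-1}(\tilde\pi(S)))$. Here $\Phi$ is the standard normal distribution function.

By Bakry and Ledoux (1996), this holds in the Euclidean metric when the potential is $K^2$-strongly convex. It also holds for the uniform law on $\mathbb S^n$, with $K=\sqrt{n-1}$. The image under a $C$-Lipschitz map has constant $K/C$.

**Lemma S4.** *Let $(Y_n)$ be a $\tilde\pi$-reversible chain with kernel $P$. For the Euclidean or the spherical metric, and for some $M,n_0\ge1$, assume the following.*

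1. *$\tilde\pi$ has isoperimetric constant $K$.*
2. *$\|P(y,\cdot)-P(\tilde y,\cdot)\|_{\rm TV}\le1-p$ whenever $y$ and $\tilde y$ are within distance $\varrho$.*
3. *From every start there are a stopping time $T\ge1$ and a set $G$ such that $\mathbb ET\le n_0$, $\mathbb P(Y_T\notin G)\le1/16$, and $\mathbb P(Y_T\in S\cap G)\le M\tilde\pi(S)$ for all $S$.*

*Then, with $\ell=\log(256Mn_0)$,*

$$t_{\rm mix}\le16n_0+Cp^{-2}\{\ell+(\varrho K)^{-2}\log\ell\}.$$

*Proof.* The kernel $P^2$ is positive and reversible, and it also satisfies assumption 2. (Milinanni et al. likewise pass to $P^2$ to avoid laziness.) By Corollary 16 of Andrieu et al. (2024), its conductance profile satisfies

$$\phi(v)\ge cp\min\{1,\varrho K\sqrt{\log(1/v)}\},\qquad0<v\le1/2 .$$

Their Theorem 8 shows that a positive reversible kernel reduces a $\chi^2$ divergence of at most $e^\ell$ to any fixed positive constant within

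$$2+4\int_{4e^{-\ell}}^{1/2}\frac{dv}{v\,\phi(v)^2}+\frac{C}{\phi(1/2)^2}$$

steps. Hence every initial law bounded by $e^\ell\tilde\pi$ is within total variation distance $1/16$ of $\tilde\pi$ at all times after

$$n_1=Cp^{-2}\{\ell+(\varrho K)^{-2}\log\ell\}.$$

Discard the events $\{T>16n_0\}$ and $\{Y_T\notin G\}$. Also discard those events $\{T=n,\,Y_n\in G\}$, $n\le16n_0$, whose probability is below $1/(256n_0)$. The total discarded probability is at most $3/16$. Conditionally on any remaining event $\{T=n,\,Y_n\in G\}$, the law of $Y_n$ is bounded by $e^\ell\tilde\pi$. The Markov property at time $n$ completes the proof. ∎

The next result handles all starting points without a drift condition. It compares the chain of accepted moves with the free walk $Q$.

**Proposition S5.** *Let $1/(3d)\le dh^2\le1$. Suppose that $\tilde\pi$ has isoperimetric constant $\sqrt d/C_0$ for the spherical metric, and that*

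$$-\log\psi(y)\le C_0\Lambda(r)\{\eta^{-1}+d(\Lambda(r)-1)\}\qquad(y\ne0). \tag{S4}$$

*If $a_*\ge a_0$, where $0<a_0\le1/3$, then $t_{\rm mix}\le Ca_0^{-C}\eta^{-1}\log d$. The constant $C$ depends only on $C_0$.*

*Proof.* Take $k=\lceil C\eta^{-1}\log(2+d\eta)\rceil$. Then $k\le Cd$, and Lemma S1(i) gives $\|Q^k\|\le2^9e^{2/\eta}$.

Let $T$ be the time of the $k$th acceptance, so that $\mathbb ET\le k/a_0$. The kernel of the chain of accepted moves is at most $Q/a_0$. The law of $Y_T$ is therefore at most

$$a_0^{-k}\|Q^k\|\,\sigma\le e^N\sigma,\qquad N=Ck\log(1/a_0).$$

Under $\sigma$, the variable $1/\Lambda(r)=1-z_{d+1}^2$ has law ${\rm Beta}(d/2,1/2)$, which stochastically dominates ${\rm Beta}(d/2,1)$. So $\sigma\{\Lambda(r)>\Lambda_1\}\le\Lambda_1^{-d/2}$. Choose

$$\Lambda_1=e^{2(N+3)/d}\le a_0^{-C},\qquad G=\{\Lambda(r)\le\Lambda_1\}.$$

Then $\mathbb P(Y_T\notin G)\le e^{-3}<1/16$.

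On $G$, (S4) and the inequality $\Lambda_1-1\le\Lambda_1\log\Lambda_1$ give $-\log\psi\le C\Lambda_1^2N$. Assumption 3 of Lemma S4 thus holds with $\ell\le Ca_0^{-C}k$.

By Lemma S3, assumption 2 holds with $p=a_0/2$ and $\varrho=ca_0h$. Hence $(\varrho K)^{-2}\le Ca_0^{-2}\eta^{-1}$, and Lemma S4 gives the claim. ∎

### S1.4. Proof of Theorem 3.1(a)

Here $\eta=1/(1+d\delta)$. Put $V(y)=U(\sqrt d\,y)/d$, and write $V(y)=|y|^2/2+W(y)$. The function $W$ is convex, has a $\delta$-Lipschitz gradient, and is minimized at $0$. We have $\psi\propto e^{-dH}$, where

$$H=H_0+W,\qquad H_0(y)=r^2/2-\log\Gamma .$$

We first prove that

$$a_*\ge ce^{-Cd\gamma^3}. \tag{S5}$$

*Reduction to a scalar inequality.* Condition on $\tau$ and on a value $\alpha\ge0$. Write $u=-\alpha e+\sqrt{1-\alpha^2}\,w$, where $w$ is a uniform unit vector orthogonal to $e$. Then

$$y'=(tr-\beta\alpha)e+\beta\sqrt{1-\alpha^2}\,w .$$

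Let $y_0=(tr-\beta\alpha)_+e$. This point lies on the segment $[0,y]$, so $W(y_0)\le W(y)$. Also $|y'-y_0|\le\beta$.

The quantity $\nabla W(y_0)\cdot(y'-y_0)$ vanishes if $y_0=0$, and is odd in $w$ otherwise. With conditional probability at least $1/2$ it is nonpositive, and then

$$H(y')-H(y)\le H_0(y')-H_0(y)+\delta\beta^2/2=:\Psi . \tag{S6}$$

*The case $r\le40$.* Work on $E\cap\{0\le\alpha\le d^{-1/2}\}$, which has probability at least $c$. There $\delta\beta^2\le\delta\eta\Gamma^2\le C/d$.

Let $\zeta=z_{d+1}$. Up to a constant, $H_0=g(\zeta)$ with $g'(\zeta)=\zeta/(1-\zeta)^2$. By Section S1.1,

$$\zeta'=\zeta\cos\theta-\alpha\sqrt{1-\zeta^2}\,\sin\theta .$$

If $\zeta'\ge0$, then $0\le\zeta'\le\zeta$, so $g(\zeta')\le g(\zeta)$. If $\zeta'<0$, the Cauchy–Schwarz inequality gives $\zeta'^2\le\zeta_-^2+\alpha^2$, where $\zeta_-=\max\{-\zeta,0\}$. Since $|g'(x)|\le|x|$ for $x\le0$,

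$$g(\zeta')\le g(-\zeta_-)+\alpha^2/2\le g(\zeta)+1/(2d).$$

Thus $\Psi\le C/d$, and $a(y)\ge c$.

*The case $r>40$.* Let $\alpha_1=\max\{d^{-1/2},\gamma^{3/2}/2\}\le1/2$, and work on $E\cap\{\alpha\ge\alpha_1\}$. Integrating the density of $\alpha$ over $[\alpha_1,\alpha_1+d^{-1/2}]$ shows that this event has probability at least $ce^{-Cd\gamma^3}$. By (2.3),

$$\frac{2D}{\Gamma}\Psi\le\tau^2-2s\alpha-s^2+\frac{\delta(s^2+\tau^2)}{D}+\frac{2D}{\Gamma}\log D .$$

We have $\log D\le(D-1)/\sqrt D$ and $\sqrt D\le1+s\le2r$. So the last term is at most $8s\alpha/r+2\tau^2(1+s)$. Since $D\ge1+s^2$ and $\delta\le2$,

$$\frac{2D}{\Gamma}\Psi\le-\frac32s\alpha+\frac{s^2(\delta-1-s^2)}{1+s^2}+(5\tau^2+2\tau^2s). \tag{S7}$$

If $\delta\le1/2$, the second term of (S7) is at most $-s^2/2$, and the third is at most $7s^2/r\le s^2/2$.

If $\delta>1/2$, then $\tau^2\le2/d$, and the third term equals $s(5\tau/r+2\tau^2)\le s\alpha/2$. The second term is at most

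$$s\max_{x\ge0}x(\gamma-x^2)\le s\gamma^{3/2}/2\le s\alpha .$$

In both cases $\Psi\le0$. This proves (S5).

*Conclusion.* The potential $dV$ is $d$-strongly convex, and ${\rm dist}(z,\tilde z)\le2|y-\tilde y|$. So $\tilde\pi$ has isoperimetric constant $\sqrt d/2$ for the spherical metric.

Put $x=(r^2-1)/2\ge-1/2$. From (2.1) and $\int e^{-U}\le(2\pi)^{d/2}$,

$$-\log\psi\le C+d\{x-\log(1+x)\}+d\delta r^2/2 .$$

Here $x-\log(1+x)\le x^2=r^2(\Lambda(r)-1)$ and $r^2\le4\Lambda(r)$, so (S4) holds. Proposition S5 and (S5) complete the proof. ∎

### S1.5. Proof of Theorem 3.1(b)

Write $\Lambda=\Lambda(\sqrt d/R)$, and note that $R^2\Lambda\ge d/4$. Consider any centred Gaussian whose precision matrix $B$ has a unit eigenvector $e$ with eigenvalue $1$. Evaluating (2.1) at $x=\sqrt d\,e$ gives

$$\sup\psi\ge c(\det B)^{1/2}\Lambda^{d/2}. \tag{S8}$$

In the present case $\det B=\kappa^{d-1}$. If $d\delta$ is bounded by a constant, the theorem follows from ${\rm Gap}\le1$. Otherwise Lemma S2 applies with $\vartheta=\delta/5$, and gives

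$${\rm Gap}\le\exp\{-cd\delta(1\wedge\eta\Lambda)/\log(10/\delta)\}. \tag{S9}$$

*The first bound.* Use the test functions $z_1,\dots,z_d$. Their Dirichlet forms sum to at most $\frac12\mathbb E|z'-z|^2\le\eta$. Their variances sum to $\mathbb E_\pi[1/\Lambda(|X|/R)]$. This is at least $1/(8\Lambda)$, because $|X|/\sqrt d\in[1/2,2]$ with probability at least $1/2$. Hence

$${\rm Gap}\le8(1\wedge\eta\Lambda).$$

Use this bound when $1\wedge\eta\Lambda\le C\log^2d/(d\delta)$. In the opposite case, (S9) gives ${\rm Gap}\le1/d$.

*The second bound.* We may assume $\gamma>0$, so that $\delta=1+\gamma$. Let $c_1$ be a small constant. If $\eta\Lambda\ge c_1\gamma^3$, then (S9) suffices.

Otherwise take $y=re_1$ with $\eta r^2=\gamma/10$. Then

$$R^2r^2\ge\frac{d}{40c_1\gamma^2},\qquad\text{and}\qquad\frac{\gamma}{160}\le s^2\le\frac\gamma{10}\quad\text{on }E .$$

The event $E\cap\{|\alpha|\le\gamma s/20\}$ fails with probability at most $Ce^{-cd\gamma^3}$. On this event $1\le D\le1+0.11\gamma$ and $(1-\alpha^2)/D\ge1-0.12\gamma$.

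Since $U(x)=\frac12R^2(|y|^2+\delta|y_{2:d}|^2)$, formula (2.3) gives

$$U(x')-U(x)\ge\frac{R^2\Gamma s^2}{2D}\Big\{\frac{(1+\gamma)(1-\alpha^2)}{D}-1-\frac\gamma{10}\Big\}\ge\frac{R^2r^2\gamma^2}{800}.$$

For small $c_1$ this is at least $2d$. The Jacobian factor $(\Gamma'/\Gamma)^d$ is at most $2^d$. Hence $a(y)\le e^{-d}+Ce^{-cd\gamma^3}$, and (2.2) finishes the proof. ∎

### S1.6. Proof of Theorem 6.1

Let $V$ and $H=V-\log\Gamma$ be as in Section S1.4. Then $r^2/4-1\le H\le\kappa r^2/2$. Put

$$G_0=\{H\le32\kappa\},\qquad G=\{H\le33\kappa\}.$$

We claim that for each $y$ there is a step size $h(y)$ in the list which, with probability at least $c$, produces an accepted move into $G$.

If $y\notin G_0$, take $h(y)=h_\infty$. On $E\cap\{\alpha\ge0\}$ we have $\tau\ge1/8$ and $D\ge\tau^2\Gamma$. So $\Gamma'\le65$, and $H(y')\le32\kappa<H(y)$.

If $y\in G_0$, then $\Gamma\le133\kappa\le2^J$. Take $h(y)=h_j$ with $\Gamma\le2^j<2\Gamma$. On $F(\nabla V(y))$ we have $s\le\tau\Gamma\le(\kappa d)^{-1/2}$ and $1\le D\le1+7/d$. Since $\nabla V(y)\cdot y\ge0$,

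$$H(y')-H(y)\le\beta\,\nabla V(y)\cdot(u-\tau y)+\kappa\beta^2D/2+\log D\le8/d .$$

This proves the claim.

We apply Lemma S4 in the Euclidean metric, with $K=\sqrt d$. Let $|y-\tilde y|\le\varrho:=c_1/(d\sqrt\kappa)$, where $c_1$ is small, and assume $\psi(y)\ge\psi(\tilde y)$. Along the segment from $y$ to $\tilde y$, the function $1+|\cdot|^2$ is at least $\Gamma/3$. Therefore

$${\rm dist}(z,\tilde z)\le6\varrho/\Gamma\le12c_1h(y).$$

Lemma S3, applied to the component with step size $h(y)$, gives assumption 2 with $p=c/J$.

Let $T$ be the time of the first accepted move into $G$. The claim gives $\mathbb ET\le CJ$. Summing over the values of $T$ and using Lemma S1(ii) with $k=1$, we get

$$\mathbb P(Y_T\in S)\le\mathbb ET\,\max_h\|Q\|\,\sigma(S)\le CJ(C\kappa^3d)^{d/2}\sigma(S).$$

Since $H\ge-1$, we have $\psi\ge e^{-d(33\kappa+1)}$ on $G$. Assumption 3 thus holds with $\ell\le C\kappa d+Cd\log(\kappa d)$. As $(\varrho K)^{-2}=C\kappa d$, Lemma S4 gives $t_{\rm mix}\le CJ^2\kappa d\log(\kappa d)$. ∎

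### S1.7. Proof of Theorem 4.1

In the Student case we write $\rho$ for $\nu/d$. This increases $\kappa_*$ by at most $O(1/d)$, which affects neither argument below.

*Setup for (a) and (c).* Here $R=\sqrt d$ and $\psi\propto e^{-dH}$. In the Gaussian case $H=\frac12y^TBy-\log\Gamma$. In the Student case

$$H=\tfrac{1+\rho}2\log N-\log\Gamma,\qquad N=\rho+y^TBy\ge\Gamma .$$

In both cases $-1\le H\le C\Lambda(r)$, so (S4) holds with $\eta=1/d$.

The law $\tilde\pi$ has isoperimetric constant $c\sqrt d$ for the spherical metric. For the Gaussian this follows as in Section S1.4. For the Student target, let $(w_1,w_2)$ be uniform on the unit sphere of $\mathbb R^d\times\mathbb R^\nu$. Put $v_1=\sqrt\rho\,B^{-1/2}w_1$ and $v_2=|w_2|$. Then $v_1/v_2$ has law $\tilde\pi$, and it corresponds to the point

$$z=\frac{(2v_2v_1,\ |v_1|^2-v_2^2)}{|v_1|^2+v_2^2}.$$

The denominator lies between two positive constants, so $z$ is a $C$-Lipschitz function of $(w_1,w_2)$. This gives the stated constant.

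Take $h=1/d$, and put $b'=\bar b+\varepsilon/2$. By concentration, the event $F(By)\cap\{u^TBu\le b'\}$ has probability at least $1/7$. On it we have $\tau^2\le1/d$ and

$$y'^TBy'\le t^2\,y^TBy+b'\beta^2 . \tag{S10}$$

*Part (a), Student case.* Let $w=1+2s\alpha$. Then $t\le w/D$, $1-t=\tau^2\Gamma/D$ and $D\le w^2+b's^2$. By (S10) and $N\ge\Gamma$,

$$\frac{N(y')}{N(y)}\le t^2+\frac{(1-t^2)\rho+b'\beta^2}{\Gamma}\le\Big(1+\frac Cd\Big)\frac{w^2+b's^2}{D^2}.$$

Since $0\le\alpha\le3/\sqrt d$, we have $w^2\le1+\varepsilon s^2/2+C/d$. Using $D\ge1+s^2$ and Bernoulli's inequality, we obtain

$$H(y')-H(y)\le\frac Cd+\Big\{\frac{1+\rho}2(\bar b+\varepsilon)-\rho\Big\}\log(1+s^2). \tag{S11}$$

Under the hypothesis of (a), the expression in braces is nonpositive. So $a_*\ge c$, and Proposition S5 applies.

*Part (a), Gaussian case.* Since $\beta^2=(1-t)\Gamma/D$, (S10) gives

$$H(y')-H(y)\le-\frac{1-t}{2}\Big\{(1+t)r^2-\frac{b'\Gamma}{D}\Big\}+\log D. \tag{S12}$$

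For bounded $r$, the right side is at most $C/d$.

Under the hypothesis of (a), $1+t-b'/D\ge2-b'-\tau^2\ge\varepsilon/4$. Also $1-t\ge s^2/(2+2s^2)$ and $D\le1+\alpha^2+2s^2$. For $r^2\ge128/\varepsilon$, the right side of (S12) is therefore at most

$$-\frac{\varepsilon r^2s^2}{32(1+s^2)}+2s^2+\frac9d\le\frac9d .$$

When $s>1$, the last step uses $r^2\ge ds^2$. Again $a_*\ge c$, and Proposition S5 applies.

*Part (c).* Choose a constant $C_1$ that bounds $H$ on $\{\Gamma\le65\}$. Put $G_0=\{H\le C_1\}$ and $G=\{H\le C_1+1\}$. Since $\rho>1$, the radius $r$ is bounded on $G_0$, uniformly in $d$.

Outside $G_0$, the step size $h_\infty$ gives an accepted move into $G$ with probability at least $c$, as in Section S1.6. Inside $G_0$, the step size $1/d$ does the same. Indeed, (S11) and (S12) hold for every $\bar b$, and their right sides are at most $C/d$ for bounded $r$.

Now apply Lemma S4 in the spherical metric, with $T$ the time of the first accepted move into $G$. As in Section S1.6, its assumptions hold with $p=c$, $\varrho=c/d$, $K=c\sqrt d$, $n_0\le C$ and $\ell\le Cd\log d$.

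*Part (b).* Put $\Lambda=\Lambda(\sqrt d/R)$. By Stirling's formula, the Student density at a point with $x^TBx=d$ is of order $(\det B)^{1/2}(2\pi e)^{-d/2}$. So (S8) holds for it too. Moreover $\log\det B\ge cd(\bar b-1)\ge cd$. By Lemma S2, it remains to treat the case $\eta\Lambda\le c_1$, for a small constant $c_1$ of our choice.

Let $e$ be any unit vector with $b:=\bar b/(e^TBe)\ge\kappa_*+\varepsilon/2$. An eigenvector with eigenvalue $1$ qualifies. Take $y=re$ with $r=s_0/\sqrt\eta$, where $s_0$ is a small constant chosen before $c_1$.

Outside an event of probability $e^{-cd}$, the event $E$ holds and

$$|\alpha|,\quad|e^TBu|,\quad|u^TBu-\bar b|\ \le\ c_1 .$$

In that case $s\in[s_0/4,s_0]$, $\tau^2\le c_1$, $r^2\ge s_0^2/c_1$ and $R^2r^2/d\ge s_0^2/(4c_1)$. By (2.3),

$$\frac{y'^TBy'}{y^TBy}=\frac{1+bs^2}{(1+s^2)^2}+o(1),\qquad\frac{\Gamma'}\Gamma=\frac1{1+s^2}+o(1).$$

Here $o(1)$ tends to $0$ with $c_1$, uniformly in $d,R,h,e$.

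For the Student target, it follows that

$$\frac1d\log\frac{\psi(y')}{\psi(y)}=-\frac{1+\rho}{2}\log(1+bs^2)+\rho\log(1+s^2)+o(1).$$

The coefficient of $s^2$ in the expansion of the right side is at most $-\varepsilon/2$. The right side is thus at most $-c$ when $s_0$, and then $c_1$, are small.

For the Gaussian, $b\ge2+\varepsilon/2$. So the potential increases by at least $cs_0^2R^2r^2\ge2d$, while $(\Gamma'/\Gamma)^d\le2^d$.

In both cases $a(y)\le e^{-cd}$. This also proves the first assertion of Remark 4.1. ∎

### S1.8. Proof of Theorem 5.1

We choose small constants $\varepsilon,\omega_0,\epsilon_1$ and then a large integer $k$, in that order. All of them depend only on $\kappa$.

*The target.* Let $\varepsilon<1/8$. Let $\varphi$ be smooth and even, with $\varphi(0)=0$ and $1\le\varphi''\le\kappa$, such that for $x\ge0$:

- $\varphi''(x)=\kappa$ if $|2^{-n}x-1|\le\varepsilon$ for some $n\ge1$;
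- $\varphi''(x)=1$ if $|2^{-n}x-1|\ge2\varepsilon$ for all $n\ge1$.

Put $U(x)=\sum_i\varphi(x_i)$. For $m=2^n$ we have $\varphi'(m)=\lambda m$, where $1\le\lambda\le1+8\kappa\varepsilon$.

Let $\chi$ be the even function with $\chi(0)=\chi'(0)=0$, $\chi''=\kappa$ on $[-\varepsilon,\varepsilon]$, and $\chi''=1$ elsewhere. For $v\in\{\pm1\}^d$, $m=2^n$ with $n\ge1$, and $\Delta\in\mathbb R^d$,

$$\frac{U(mv+m\Delta)-U(mv)}{m^2}\ge\lambda\,v\cdot\Delta+S,\qquad S=\sum_i\chi(\Delta_i)\ge\frac{|\Delta|^2}2 . \tag{S13}$$

*Step 1: reduction to small steps.* Put $g=|\det A|^{1/d}$. Since $\varphi(1)=1/2$ and $\int e^{-\varphi}<\sqrt{2\pi}$, we have $\sqrt{2\pi e}\,f(1)\ge e^{2\vartheta}$ for some $\vartheta\in(0,1]$. By (2.1), at any point $x=v\in\{\pm1\}^d$,

$$\psi\ge e^{\vartheta d}\Big(\frac{g\Gamma}{2\sqrt d}\Big)^d,\qquad\Gamma=1+|A^{-1}(v-\mu)|^2. \tag{S14}$$

For uniform $v$, the mean of $|A^{-1}(v-\mu)|^2$ is at least ${\rm tr}(AA^T)^{-1}\ge d/g^2$. Since $\Gamma\ge2r$, it follows that $\sup\psi\ge e^{\vartheta d}$. Lemma S2 with $\Lambda=1$ then proves the theorem when $\eta>1/k$.

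Assume from now on that $\eta\le1/k\le1/4$. We may also assume that $a_*>e^{-d/k}$, since otherwise there is nothing to prove. Then (S3), (S14) and Lemma S1(ii) give, at every sign vector,

$$\sqrt\eta\,g\Gamma/\sqrt d\le C/\sqrt k, \tag{S15}$$

with $C$ universal.

*Step 2: choice of the trap.* There is a sign vector $v$ such that:

1. $|A^{-1}v|^2\ge(1-\varepsilon)d/g^2$;
2. $\mathbb P\big(|v\cdot(Au+\tau\mu)|>\epsilon_1\sqrt d\,|Au+\tau\mu|\big)\le e^{-\epsilon_1^2d/4}$;
3. $A^{-1}v\cdot A^{-1}\mu\le0$.

To see this, let $v$ be uniform. The variable $|A^{-1}v|^2$ has mean at least $d/g^2$ and never exceeds $d$ times its mean. So property 1 has probability at least $\varepsilon/d$. By the inequalities of Hoeffding and Markov, property 2 fails with probability at most $2e^{-\epsilon_1^2d/4}$. Both properties are invariant under $v\mapsto-v$, so property 3 can be arranged as well.

For $m\ge1$, put

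$$r_m=|A^{-1}(mv-\mu)|,\qquad\omega(m)=\frac{\sqrt\eta\,g\,(1+r_m^2)}{m\sqrt d}.$$

Properties 1 and 3 give $r_m^2\ge(1-\varepsilon)m^2d/g^2$ and $r_{2m}\le2r_m$. Hence $\omega(2m)\le2\omega(m)$ and $\omega(m)\to\infty$. Also $\omega(1)\le C/\sqrt k$, by (S15).

Let $m$ be the first power of $2$ with $\omega(m)\ge\omega_0$. For large $k$,

$$\omega_0\le\omega(m)\le2\omega_0,\qquad m\ge\omega_0\sqrt k/C\ge2 .$$

We bound the acceptance probability at $x=mv$.

On $E$, the quantity $\varpi=\tau g\Gamma/(m\sqrt d)$ lies in $[\omega_0/4,2\omega_0]$. Moreover,

$$s^2\le\tau^2\Gamma\le\tau^2\Gamma^2/r^2\le\varpi^2/(1-\varepsilon).$$

For small $\omega_0$ it follows, for every $u$, that $s\le1/2$ and $1-\varepsilon\le D\le(1-\varepsilon)^{-1}$. Consequently

$$\tau\beta\le\frac{\varpi^2}{(1-\varepsilon)^2},\qquad\frac\beta m\ge b:=\frac{(1-\varepsilon)\varpi\sqrt d}{g}. \tag{S16}$$

By (2.3), the rescaled step $\Delta=(x'-x)/m$ is

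$$\Delta=\frac\beta mA(u-\tau y)=-\tau\beta v+\Xi,\qquad\Xi=\frac\beta m(Au+\tau\mu).$$

*Step 3: the sum $S$ is large.* Condition on a value of $\tau$ for which $E$ holds. Put

$$p=\frac{\kappa(1-2\varepsilon)^2\varpi^2}{2},\qquad\mathcal K=\Big\{w\in\mathbb R^d:\ \sum_i\chi\big(b(Aw)_i\big)\le pd\Big\}.$$

If $S\le pd$, then $u\in\tau y+\mathcal K$, by (S16).

The set $\tau y+\mathcal K$ is convex and contains $\tau y$. So it contains the cone with apex $\tau y$ over its intersection with the unit sphere. The volume of this cone is at least $(1-s)/d$ times the area of its base. With $\mathbb B^d$ the unit ball, we conclude that

$$\mathbb P(S\le pd\mid\tau)\le2\,{\rm vol}(\mathcal K)/{\rm vol}(\mathbb B^d).$$

A change of variables and Markov's inequality give

$${\rm vol}(\mathcal K)\le(bg)^{-d}e^{d/2}\Big(\int_{\mathbb R}e^{-\chi(w)/(2p)}\,dw\Big)^d .$$

As $\omega_0\to0$, the integral equals $(1+o(1))\sqrt{2\pi}\,(1-2\varepsilon)\varpi$. Also ${\rm vol}(\mathbb B^d)\ge cd^{-1/2}(2\pi e/d)^{d/2}$. For small $\omega_0$ we obtain

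$$\mathbb P(S\le pd\mid\tau)\le C\sqrt d\,\Big\{(1+o(1))\frac{1-2\varepsilon}{1-\varepsilon}\Big\}^d\le e^{-cd}.$$

*Step 4: the linear term is smaller.* Outside an event of probability $e^{-cd}$, the event $E$ holds, $S>pd$, and $|v\cdot\Xi|\le\epsilon_1\sqrt d\,|\Xi|$. Since $|\Xi|\le\sqrt{2S}+\tau\beta\sqrt d$, (S16) gives

$$-v\cdot\Delta\le(1+\epsilon_1)\tau\beta d+\epsilon_1\sqrt{2dS}\le S\Big\{\frac{2(1+\epsilon_1)}{\kappa(1-\varepsilon)^2(1-2\varepsilon)^2}+\frac{C\epsilon_1}{\omega_0}\Big\}.$$

Because $\kappa>2$, we can choose $\varepsilon$ so that

$$2(1+8\kappa\varepsilon)<\kappa(1-\varepsilon)^2(1-2\varepsilon)^2 .$$

For small $\epsilon_1$, (S13) then yields

$$U(x')-U(x)\ge cm^2S\ge c\,k\,\omega_0^4\,d,$$

with $c$ independent of $k$. For large $k$ this exceeds $2d$. The Jacobian factor is at most $\{2/(1-\varepsilon)\}^d\le e^d$.

The acceptance probability at $mv$ is therefore at most $e^{-cd}$. No constant depends on $\mu$, $A$ or $h$, and (2.2) completes the proof. ∎
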